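\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\naf}{\mathit{not}\ }
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}

\title{A Short Proof of the Equivalence of Two Stable Model Semantics\\
for Normal Logic Programs with Constraint Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Shen, You and Yuan: for finite
non-disjunctive logic programs with arbitrary constraint atoms over finite
domains, their generalized Gelfond-Lifschitz transformation defines the same
stable models as the fixpoint construction of Son, Pontelli and Tu. As in the
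original theorem, a negated constraint atom is read as its complement. The
original proof matches the stages of two iterations. We show instead that the
subsets of a model that extend to models of the transformed program are
exactly the subsets closed under the fixpoint operator. Both semantics
therefore ask for the least member of one family of sets. The argument treats
constraint atoms in heads and bodies together, and it also characterizes the
stable models that the transformation assigns to disjunctive programs.
\end{abstract}

\section{Introduction}

Answer set programming rests on the stable model semantics \cite{GL88}, which
was first defined for rules built from atoms and their negations. Applications
also call for conditions on sets of atoms, such as cardinality constraints,
weight constraints and aggregates. Abstract constraint atoms
\cite{MR04,MT04} give these conditions a common form: a finite domain,
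together with the subsets of it that are accepted.

For programs with constraint atoms, Son, Pontelli and Tu \cite{SPT06,SPT07}
test a model $I$ for stability by iterating an operator $T_P(\cdot,I)$ from
the empty set. Shen, You and Yuan \cite{SYY09}, continuing \cite{SY07},
instead transform $P$ into a positive program $P^I$ that has no constraint
atoms but uses a set $\Gamma$ of auxiliary atoms. Their main theorem
\cite[Theorem~6.2 and Corollary~6.3]{SYY09} says that the two tests agree on
finite non-disjunctive programs, when negated constraint atoms are read as
complements.

Their proof is an induction showing that $i$ steps of $T_P(\cdot,I)$ produce
the same ordinary atoms as $3i$ steps of the immediate consequence operator of
$P^I$. It is carried out for rules whose heads are elementary constraint
atoms. Other heads are covered by a further, informal comparison of two
translations.

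The theorem, however, does not depend on when an atom is derived. The limit of
the first iteration is the least set closed under $T_P(\cdot,I)$, and the
limit of the second is the least model of $P^I$. So it is enough to compare
closed sets with models, and this can be done by looking at each rule once.
Deleting the auxiliary atoms takes us from models to closed sets, and an
explicit formula for the auxiliary atoms takes us back.

The contributions of this paper are the following.
\begin{itemize}
\item We prove the equivalence theorem in full, from the definitions and with
no comparison of stages. One argument covers ordinary atoms, negative
literals, and arbitrary constraint atoms in heads and bodies. It also shows
that stable models are models, which has a separate proof in \cite{SYY09}.
\item We show that, for finite disjunctive programs, the same closed sets
describe the stable models of \cite{SYY09} without auxiliary atoms.
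\end{itemize}

Section~\ref{sec-pre} fixes the notation and recalls the fixpoint semantics.
Sections~\ref{sec-abs} and~\ref{sec-gl} recall the abstract representation and
the transformation, and give one lemma about each. Section~\ref{sec-main}
states the theorems. Section~\ref{sec-rel} discusses earlier proofs, and
Section~\ref{sec-con} concludes. The proofs are collected in the Appendix.
They use no result of \cite{SYY09}.

\section{Preliminaries}
\label{sec-pre}

We work over a countable set of propositional atoms, whose subsets are called
\emph{interpretations}. A \emph{constraint atom}, or \emph{c-atom}, is a pair
$A=(A_d,A_c)$, where $A_d$ is a finite set of atoms and
$A_c\subseteq 2^{A_d}$. We write $I\models A$ when $I\cap A_d\in A_c$. A
c-atom $(\{a\},\{\{a\}\})$ is \emph{elementary}.

A \emph{program} is a finite set of rules $r$ of the form
\[
H_1\vee\dots\vee H_k\leftarrow L_1,\dots,L_n \qquad (k\ge1,\ n\ge0),
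\]
where each $H_i$ is an atom or a c-atom, and each $L_j$ is an atom, a c-atom,
or a negative literal $\naf a$ with $a$ an atom. As in \cite{SYY09}, a negated
c-atom $\naf A$ stands for the c-atom $(A_d,2^{A_d}\setminus A_c)$. We put
$\head(r)=\{H_1,\dots,H_k\}$ and $\body(r)=\{L_1,\dots,L_n\}$. A \emph{normal
constraint program} has $k=1$ in every rule. A \emph{positive basic program}
has, in addition, elementary heads and no negative literals.

When we speak of domains or of satisfaction, we read an atom $a$ as
$(\{a\},\{\{a\}\})$ and $\naf a$ as $(\{a\},\{\emptyset\})$. A body is
satisfied when all its members are. $I$ is a \emph{model} of $P$ if every
$r\in P$ with $I\models\body(r)$ has some $H\in\head(r)$ with $I\models H$.

For $X\subseteq Y$, the \emph{interval} $[X,Y]$ is the collection
$\{S\mid X\subseteq S\subseteq Y\}$.

\begin{definition}[\cite{SPT06,SPT07}]
Let $R\subseteq I$. Then $R$ \emph{conditionally satisfies} $A$ w.r.t.\ $I$,
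written $R\models_I A$, if $[R\cap A_d,\,I\cap A_d]\subseteq A_c$. We write
$R\models_I\body(r)$ if this holds for every member of $\body(r)$.
\end{definition}

The interval shrinks as $R$ grows, so conditional satisfaction is preserved
when $R$ is enlarged within $I$. At $R=I$ it is ordinary satisfaction. In
particular,
\begin{equation}\label{eq-up}
R\models_I\body(r)\quad\text{implies}\quad I\models\body(r).
\end{equation}
For literals, $R\models_I a$ means $a\in R$, and $R\models_I\naf a$ means
$a\notin I$.

\begin{definition}[\cite{SPT06,SPT07}]\label{def-son}
Let $I$ be a model of a normal constraint program $P$. For $R\subseteq I$, let
\[
T_P(R,I)=\bigcup\,\{\,I\cap H_d \mid r\in P,\ \head(r)=\{H\},\
R\models_I\body(r)\,\}.
\]
Let $T_P^\infty(\emptyset,I)$ be the limit of the iterates of $T_P(\cdot,I)$
on $\emptyset$. The model $I$ is \emph{stable under the fixpoint definition}
if $I=T_P^\infty(\emptyset,I)$.
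\end{definition}

This formula combines the two cases of the original definition (see
\cite[Section~6]{SYY09}). There, an applicable rule with elementary head $a$
contributes $\{a\}$. This equals $I\cap H_d$, by (\ref{eq-up}) and because $I$
is a model. A rule with any other head $H$ is first replaced by the rules
$b\leftarrow\body(r)$ for $b\in I\cap H_d$ and $\bot\leftarrow b,\body(r)$ for
$b\in H_d\setminus I$. All of these are satisfied by $I$. The former
contribute $I\cap H_d$, and the latter never apply to a subset of $I$.

We need two textbook facts \cite{Tar55,vEK76}.
\begin{enumerate}
\item[(F1)] $T_P^\infty(\emptyset,I)$ is the least $R\subseteq I$ with
$T_P(R,I)\subseteq R$. Indeed, the operator is monotone and has finitely many
values, so its iterates increase to a fixpoint and never leave any such $R$.
\item[(F2)] A Horn program that has a model has a least model, namely the
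intersection of its models. Here a Horn rule has only ordinary atoms in its
body, and its head is one atom or the constant $\bot$ (false).
\end{enumerate}

\section{Abstract Representation and Conditional Satisfaction}
\label{sec-abs}

The transformation of \cite{SYY09} describes a c-atom by the largest intervals
that it accepts.

\begin{definition}[\cite{SYY09}]\label{def-abs}
The \emph{abstract representation} of a c-atom $A$ is $(A_d,A_c^*)$, where
$A_c^*$ is the set of inclusion-maximal intervals contained in $A_c$. A set
$W$ is a \emph{satisfiable set} of $A$ w.r.t.\ $I$ if some interval
$[W,U]\in A_c^*$ contains $I\cap A_d$.
\end{definition}

In \cite{SYY09}, the interval $[W,U]$ is written $W\uplus(U\setminus W)$, and
$A_c^*$ is obtained in two steps. One first keeps the intervals contained in
$A_c$ whose upper end cannot be enlarged, and then discards those included in
another. The result is the same. A maximal interval survives both steps. Any
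other lies inside a maximal one, as $A_d$ is finite, and so does not survive.

The first lemma is a form of \cite[Theorem~6.1]{SYY09}; we prove it afresh.

\begin{lemma}\label{lem-body}
Let $A$ be a c-atom and $R\subseteq I$. Then $R\models_I A$ if and only if
$W\subseteq R$ for some satisfiable set $W$ of $A$ w.r.t.\ $I$.
\end{lemma}

\begin{example}\label{ex-atom}
Let $A=(\{a,b\},\{\emptyset,\{b\},\{a,b\}\})$ and $I=\{a,b,c\}$. The maximal
intervals are $[\emptyset,\{b\}]$ and $[\{b\},\{a,b\}]$. Only the second
contains $I\cap A_d$, so $\{b\}$ is the only satisfiable set. Hence, for
$R\subseteq I$, we have $R\models_I A$ exactly when $b\in R$.
\end{example}

\section{Models of the Generalized Gelfond-Lifschitz Transformation}
\label{sec-gl}

Let $\Gamma$ consist of two new atoms $\theta_A$ and $\beta_A$ for each c-atom
$A$. These do not occur in the given program $P$ or interpretation $I$.

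\begin{definition}[\cite{SYY09}]\label{def-gl}
The \emph{generalized Gelfond-Lifschitz transformation} $P^I$ is built as
follows.
\begin{enumerate}
\item Discard each rule that has a negative literal or a c-atom false in $I$
in its body.
\item Erase the negative literals from the other rules.
\item In their bodies, write $\theta_A$ for each c-atom $A$, and add the rules
\begin{equation}\label{r-theta}
\theta_A\leftarrow W\qquad
\text{($W$ a satisfiable set of $A$ w.r.t.\ $I$).}
\end{equation}
\item In their heads, write $\bot$ for each c-atom false in $I$. Write
$\beta_H$ for each c-atom $H$ true in $I$, and add the rules
\begin{align}
b&\leftarrow\beta_H && (b\in I\cap H_d),\label{r-out}\\
\beta_H&\leftarrow I\cap H_d,\label{r-in}\\
\bot&\leftarrow b,\beta_H && (b\in H_d\setminus I).\label{r-bot}
\end{align}
\end{enumerate}
$I$ is a \emph{stable model} of $P$ if $I=M\setminus\Gamma$ for some minimal
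model $M$ of $P^I$.\footnote{No model contains $\bot$. Treating $\bot$ as an
ordinary atom outside $I\cup\Gamma$ gives the same stable models, since
$M\setminus\Gamma=I$ then excludes it from $M$ and from all subsets of $M$.}
\end{definition}

We write $r^I$ for the rule into which a rule $r$ that is not discarded is
turned. The next notion expresses, in terms of $P$ alone, what $P^I$ demands
of a subset of $I$.

\begin{definition}\label{def-closed}
A set $R\subseteq I$ is \emph{$I$-closed} (for $P$) if every $r\in P$ with
$R\models_I\body(r)$ has some $H\in\head(r)$ such that $I\models H$ and
$I\cap H_d\subseteq R$.
\end{definition}

Taking $R=I$, we see that $I$ is $I$-closed exactly when it is a model of $P$.

\begin{lemma}\label{lem-closed}
Let $P$ be a program, $I$ an interpretation, and $R\subseteq I$. Then $R$ is
$I$-closed if and only if $R=M\setminus\Gamma$ for some model $M$ of $P^I$.
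\end{lemma}

\section{Relationship to the Fixpoint Semantics}
\label{sec-main}

The equivalence theorem follows by taking the least set on each side of
Lemma~\ref{lem-closed}.

\begin{theorem}\label{th-main}
Let $P$ be a normal constraint program. An interpretation $I$ is a stable
model of $P$ if and only if $I$ is a model of $P$ and
$I=T_P^\infty(\emptyset,I)$. Moreover, for every model $I$ of $P$, the program
$P^I$ has a least model $L$, and $L\setminus\Gamma=T_P^\infty(\emptyset,I)$.
\end{theorem}

Theorem~6.2 of \cite{SYY09} is the case of positive basic programs.
Corollary~6.3 there is the case of normal constraint programs in which all
negations have been rewritten as c-atoms.

\begin{example}\label{ex-prog}
Take $A$ and $I$ from Example~\ref{ex-atom}, and consider
\[
\begin{array}{lllll}
P:   & a. & b\leftarrow a. & c\leftarrow A.\\
P^I: & a. & b\leftarrow a. & c\leftarrow\theta_A. & \theta_A\leftarrow b.
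\end{array}
\]
The only $I$-closed set is $I$, and the least model of $P^I$ is
$I\cup\{\theta_A\}$. So $I$ is stable in both senses. The two iterations do
not advance at a fixed ratio here: $T_P(\cdot,I)$ derives $a,b,c$ at stages
$1,2,3$, while $P^I$ derives them at stages $1,2,4$. The ratio three in
\cite{SYY09} relies on writing every atom as a c-atom, which our proof does
not require.
\end{example}

Lemma~\ref{lem-closed} allows disjunctive heads, so it has a further
consequence. This is not needed for Theorem~\ref{th-main}.

\begin{theorem}\label{th-disj}
Let $P$ be a program, possibly disjunctive. An interpretation $I$ is a stable
model of $P$ if and only if $I$ is $I$-closed and no proper subset of $I$ is.
\end{theorem}

For instance, suppose that all c-atoms in the heads of $P$ are elementary.
Then every model $J\subseteq I$ of $P$ is $I$-closed, because
$J\models_I\body(r)$ implies $J\models\body(r)$, which puts a head atom of $r$
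in $J$. Stable models of such programs are therefore minimal models, which is
\cite[Theorem~5.2]{SYY09}.

\section{Related Work}
\label{sec-rel}

The equivalence theorem is due to Shen and You \cite{SY07} and Shen, You and
Yuan \cite{SYY09}. The proof in \cite{SYY09} starts from the counterpart of
Lemma~\ref{lem-body}. It then establishes
$T_P^i(\emptyset,I)=T_{P^I}^{3i}(\emptyset)\setminus\Gamma$ by induction,
tracing each derived atom through a layer of $\theta$-atoms and a layer of
$\beta$-atoms. Two inclusions are argued for each direction of the theorem.
Non-elementary heads are discussed afterwards, and the fact that stable models
are models is proved on its own \cite[Theorem~5.1]{SYY09}. Here
Lemma~\ref{lem-closed}, with the facts (F1) and (F2), replaces all three
arguments.

\emph{Unfolding} approaches \cite{PDB03,SP07,YYLS07} also translate
constraints into ordinary rules. The closest result is that of Son and
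Pontelli \cite[Lemma~4 and Theorem~1]{SP07}, who identify an unfolding
semantics for aggregates with a fixpoint semantics. Their programs have atomic
heads, and their translation has no auxiliary atoms. Their proof, too, matches
two iterations by induction.

\emph{Model-theoretic} descriptions of reducts are the source of our method.
Passing from iterations to least closed sets is classical \cite{Tar55,vEK76},
as is extending a model by giving each auxiliary atom the value of the
condition it names. Studying a reduct through pairs $R\subseteq I$ is the idea
of SE-models \cite{Tur03}, which Liu et al.\ \cite{LGJNY11} carried over to
c-atoms using conditional satisfaction. For atomic heads, Vanbesien,
Bruynooghe and Denecker \cite[Definition~4 and Proposition~3]{VBD22} define
answer sets by the condition in Theorem~\ref{th-disj} and relate them to least
fixpoints. Their Proposition~5 contains the analogue of
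Lemma~\ref{lem-closed} for normal programs without c-atoms.

We therefore claim no novelty for closed sets or for Lemma~\ref{lem-body}.
What this paper adds is Lemma~\ref{lem-closed} for the transformation of
\cite{SYY09}, including its auxiliary atoms and constraint heads, and the
resulting proof. We know of no earlier proof of the theorem along these lines.
Our comparison of proofs is based on the texts of \cite{SYY09} and
\cite{SP07}; we have not examined the proofs in the conference papers
\cite{LGJNY11,PDB03,SY07,YYLS07}.

\section{Conclusions and Future Work}
\label{sec-con}

For a model $I$ of a normal constraint program, the generalized
Gelfond-Lifschitz transformation and the fixpoint construction both compute
the least $I$-closed set. This is why they define the same stable models. The
abstract representation enters the proof only through Lemma~\ref{lem-body}, so
any other choice of the sets $W$ in (\ref{r-theta}) that satisfies this lemma
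gives the same semantics. It would be useful to know which choices keep $P^I$
small for the aggregates used in practice.

\appendix
\section{Proofs of Theorems and Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem-body}]
($\Longrightarrow$) The interval $[R\cap A_d,\,I\cap A_d]$ is contained in
$A_c$. Since $A_d$ is finite, it extends to a maximal such interval
$[W,U]\in A_c^*$. This interval contains $I\cap A_d$, so $W$ is a satisfiable
set. It contains $R\cap A_d$, so $W\subseteq R$.

($\Longleftarrow$) Let $[W,U]\in A_c^*$ contain $I\cap A_d$, with
$W\subseteq R$. Then $W\subseteq R\cap A_d\subseteq I\cap A_d\subseteq U$, so
$[R\cap A_d,\,I\cap A_d]\subseteq[W,U]\subseteq A_c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-closed}]
($\Longrightarrow$) Let $R$ be $I$-closed. Using only the auxiliary atoms that
occur in $P^I$, put
\[
R^+=R\ \cup\ \{\theta_A\mid R\models_I A\}\ \cup\
\{\beta_H\mid I\cap H_d\subseteq R\}.
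\]
We show that $R^+$ is a model of $P^I$. It satisfies (\ref{r-theta}) by
Lemma~\ref{lem-body}, (\ref{r-out}) and (\ref{r-in}) by construction, and
(\ref{r-bot}) because $R\subseteq I$. Suppose that it satisfies the body of a
rule $r^I$. The negative literals of $r$ are true in $I$, since $r$ was not
discarded, so $R\models_I\body(r)$. Hence some $H\in\head(r)$ has $I\models H$
and $I\cap H_d\subseteq R$. If $H$ is an atom, this says that $H\in R$. If $H$
is a c-atom, then $\beta_H$ is in the head of $r^I$ and in $R^+$.

($\Longleftarrow$) Let $M$ be a model of $P^I$ with $M\setminus\Gamma=R$, and
let $r\in P$ have $R\models_I\body(r)$. By (\ref{eq-up}), $r$ is not
discarded. The ordinary atoms of $\body(r)$ lie in $R$. For each c-atom $A$ of
$\body(r)$, Lemma~\ref{lem-body} and (\ref{r-theta}) give $\theta_A\in M$. So
$M$ satisfies the body of $r^I$, and contains a member of its head. If this
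member is an ordinary atom $H$, then $H\in R\subseteq I$. If it is $\beta_H$,
then $H$ is true in $I$, and (\ref{r-out}) puts $I\cap H_d$ inside $R$. In
both cases $I\models H$ and $I\cap H_d\subseteq R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
A stable model $I$ is $I$-closed by Lemma~\ref{lem-closed}, and so is a model
of $P$. We may thus assume throughout that $I$ is a model. By (\ref{eq-up}),
the condition $I\models H$ in Definition~\ref{def-closed} then holds
automatically. So the $I$-closed sets are the $R\subseteq I$ with
$T_P(R,I)\subseteq R$, and by (F1) the least of them is
$F=T_P^\infty(\emptyset,I)$.

By Lemma~\ref{lem-closed}, the Horn program $P^I$ has a model $M$ with
$M\setminus\Gamma=F$. By (F2) it has a least model $L$, and
$L\setminus\Gamma\subseteq F\subseteq I$. By Lemma~\ref{lem-closed} again,
$L\setminus\Gamma$ is $I$-closed, so $L\setminus\Gamma=F$. Since $L$ is the
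only minimal model of $P^I$, $I$ is stable if and only if $I=F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-disj}]
($\Longrightarrow$) Let $M$ be a minimal model of $P^I$ with
$M\setminus\Gamma=I$. Then $I$ is $I$-closed by Lemma~\ref{lem-closed}. Let
$R$ be any $I$-closed set, and let $R^+$ be the model built in the proof of
that lemma. Each auxiliary atom of $R^+$ is the head of a rule whose body lies
in $R$: for $\theta_A$ use (\ref{r-theta}) and Lemma~\ref{lem-body}, and for
$\beta_H$ use (\ref{r-in}). As $R\subseteq M$, we get $R^+\subseteq M$. By
minimality $R^+=M$, so $R=I$.

($\Longleftarrow$) By Lemma~\ref{lem-closed}, $P^I$ has a model $M$ with
$M\setminus\Gamma=I$. Since $P^I$ is finite, $M$ contains a minimal model
$M'$. By the same lemma, $M'\setminus\Gamma\subseteq I$ is $I$-closed, so it
equals $I$.
\end{proof}

\end{document}
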